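# The degree distribution and the hard phase of local graph alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two correlated sparse random graphs can be partially aligned by comparing vertex neighborhoods when a correlation test on pairs of random trees succeeds. For Poisson degrees of large mean, the threshold of this test is given by Otter's constant and lies far above the information-theoretic threshold. We determine how it depends on the degree distribution in correlated configuration models with $\mathrm{Poisson}(\lambda W)$ degrees, where $W\ge1$ is any random variable of finite variance. If $W$ has no stretched-exponential moment, the two thresholds coincide for every $\lambda\ge1$, and partial recovery takes nearly quadratic time whenever it is possible. Otherwise we give a formula for the tree threshold, exact up to a factor $\lambda^{o(1)}$ as $\lambda\to\infty$. That threshold is at least $\lambda^{-1/4-o(1)}$, whereas the information-theoretic one is of order $1/\lambda$. In this family, therefore, a phase in which recovery is possible but all local scores of depth up to a small multiple of $\ln n$ fail exists if and only if $\mathbb E\exp(W^b)<\infty$ for some $b>0$.

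## 1. Introduction

In the planted graph alignment problem one observes two correlated random graphs on $n$ vertices, after the labels of one of them have been shuffled by a hidden permutation. When the degrees are of order one, only *partial* recovery of this permutation can be hoped for. One would like to know when it is possible, and when it can be done efficiently.

Most of what is known concerns correlated Erdős–Rényi graphs [2] with mean degree $\lambda$ and correlation $s$. Partial recovery is possible exactly when $\lambda s>1$ [3, 4]. The algorithms of [1, 5, 6] compare neighborhoods, and their analysis leads to a test between correlated and independent Galton–Watson trees. Ganassali, Massoulié and Semerjian [7] proved that the threshold of this test tends to $\sqrt\alpha\approx0.58$ as $\lambda\to\infty$, where $\alpha$ is Otter's constant. This had been suggested by Piccioli, Semerjian, Sicuro and Zdeborová [1]. The same constant governs tree-counting algorithms [8] and low-degree lower bounds [9, 10]. The region between the two thresholds is called the *hard phase*.

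Real networks do not have Poisson degrees. For this reason Piccioli et al. [1, Appendix A] introduced a correlated ensemble with prescribed degree distributions and extended their algorithm to it, without analysing its threshold. For the related Chung–Lu graphs, the information-theoretic threshold was found by Vassaux [11]; see also [12]. Polynomial-time guarantees for inhomogeneous graphs have been obtained with seeds [13], or with growing degrees and vanishing noise [14]. For the detection problem, community structure is known to lower Otter's threshold [15]. These results do not say which degree distributions have a hard phase, or where it ends.

We answer both questions for local algorithms and mixed Poisson degrees, with vertex weights $\lambda W$, where $W\ge1$ has finite variance. The answer depends on two features of $W$.

- **The number of weights that can be told apart.** A degree reveals a weight $w$ up to an error $\sqrt w$. Thus $\lceil\sqrt w\rceil$ acts as a label shared by the two graphs, and its Rényi entropies enter the threshold.
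- **The tail index $a$**, the supremum of the $b$ with $\mathbb E\exp(W^b)<\infty$. Only Rényi entropies of order at most $a$ are relevant. When $a=0$, as for power-law and log-normal tails, the hard phase disappears altogether.

The second moment of the likelihood ratio, on which [7] rests, can be infinite here even when the test fails. We instead bound fractional moments of the sum over matchings that defines the message-passing update. For the converse we show that, if the test fails, the tail of the likelihood ratio obeys a renewal inequality. Vertices of large degree then limit how heavy this tail can be. Fractional moments and renewal arguments are classical tools for random recursions [16, 17]; the estimates that make them applicable here are in Section 4.

Section 2 defines the ensemble and Section 3 states the results. Section 4 studies one generation of the tree, Section 5 proves the results on the threshold, and Section 6 concludes. The passage from trees to graphs is in the Appendix.

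We write $\mathrm{Po}(w;l)=e^{-w}w^l/l!$. The letters $c,C$ denote positive absolute constants, while $c',C'$ may depend on the parameters held fixed. All may change from line to line.

## 2. Correlated random graphs with mixed Poisson degrees

### 2.1 Definition

Throughout, $W\ge1$, $\mathbb EW^2<\infty$, $\lambda\ge1$ and $s\in(0,1)$. We use the ensemble of [1, Appendix A] with
$$q(l_{\rm b},l_{\rm r},l_{\rm bi})=\mathbb E\big[\mathrm{Po}((1-s)\lambda W;l_{\rm b})\,\mathrm{Po}((1-s)\lambda W;l_{\rm r})\,\mathrm{Po}(s\lambda W;l_{\rm bi})\big].$$
Each vertex receives an independent *type* from $q$, giving its numbers of blue, red and bicolored half-edges. We condition the three totals to be even. The half-edges of each color are paired uniformly, which produces a colored multigraph $\mathbf G$.

The graph $\mathbf A$ has the blue and bicolored edges, and $\mathbf C$ has the red and bicolored ones. We observe $\mathbf A$ and the image $\mathbf B$ of $\mathbf C$ under a uniform permutation $\pi_\star$.

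Loops and multiple edges are kept. Our statements about graphs hold with high probability (w.h.p.), so they survive conditioning on any event whose probability is bounded below, such as the simplicity of $\mathbf G$. The local limit is that of correlated Chung–Lu graphs, and for $W=1$ that of correlated Erdős–Rényi graphs.

### 2.2 Local properties

A vertex reached along an edge of any color has a weight drawn from the size-biased law $\nu$ of $\lambda W$. The mean of $\nu$ is $\Lambda=\lambda\,\mathbb EW^2/\mathbb EW$. We put
$$s_{\rm IT}=1/\Lambda,$$
which is the percolation threshold of the bicolored edges.

Let $\mathbb P_1$ be the joint law of the two unlabelled rooted trees $(T,T')$ seen beyond a bicolored edge in the local limit. Let $\mathbb P_0$ be their common marginal, which is also the law of the tree seen beyond a blue or red edge. Let $L^{(d)}$ be the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0^{\otimes2}$ on the first $d$ generations, so that $L^{(0)}=1$.

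A tree of depth $d+1$ is a finite configuration of points in the countable set of trees of depth $d$. Given the root weight $w$, define on this set
$$\mu=w\,\mathbb P_0,\qquad K=\frac sw\,L^{(d)},\qquad\text{so that}\quad\int K(x,y)\,\mu(dy)=\int K(x,y)\,\mu(dx)=s.\tag{1}$$
The children of the root form three independent Poisson processes: common pairs with intensity $K\,\mu\otimes\mu$, and blue points and red points with intensity $(1-s)\mu$ each. We write $\mathbb P_w,\mathbb E_w$ for this conditional law.

The tree $T=\{x_1,\dots,x_l\}$ consists of the blue points and the first members of the pairs. The tree $T'=\{y_1,\dots,y_{l'}\}$ consists of the red points and the second members. Each has the law $\mathbb Q_w$ of a Poisson process of intensity $\mu$.

For a kernel $J\ge0$ and a number $v\ge0$, let
$$\Psi(J,v)=\sum_{\mathfrak m}v^{\,l+l'-2|\mathfrak m|}\prod_{(i,j)\in\mathfrak m}J(x_i,y_j),$$
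where $\mathfrak m$ runs over partial matchings between the points of $T$ and of $T'$. Summing over the possible sets of common pairs, as in [1, 6], shows that the density of $(T,T')$ under $\mathbb P_w$ with respect to $\mathbb Q_w^{\otimes2}$ is
$$L_w=e^{sw}\,\Psi(K,1-s).\tag{2}$$
The terms with $|\mathfrak m|=j$ are the contribution of the configurations with $j$ common pairs. Averaging over the hidden weight gives
$$L^{(d+1)}=\int\nu(dw)\,\rho_w(l)\,\rho_w(l')\,L_w,\qquad\rho_w(l)=\frac{\mathrm{Po}(w;l)}{\int\mathrm{Po}(w';l)\,\nu(dw')}=\frac{\mathbb Q_w(T)}{\mathbb P_0(T)}.\tag{3}$$

## 3. The inference problem

### 3.1 Estimators and tests

The *overlap* of an estimator $\widehat\pi:[n]\to[n]$ is the fraction of vertices $i$ with $\widehat\pi(i)=\pi_\star(i)$. *Partial recovery* means that the overlap exceeds a positive constant w.h.p.

An estimator is *local of depth $d$* if $\widehat\pi(i)$ maximizes over $i'$ a score depending only on the unlabelled depth-$d$ neighborhoods of $i$ in $\mathbf A$ and $i'$ in $\mathbf B$, with ties broken uniformly. The score may depend on $n$ and on the parameters. The algorithm of [1] is an example.

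Following [6], we call $(\lambda,s)$ *detectable* if there are events $R_d$ of depth $d$ with $\mathbb P_0^{\otimes2}(R_d)\to0$ and $\liminf\mathbb P_1(R_d)>0$. By martingale convergence, it is undetectable if and only if $\mathbb P_1\ll\mathbb P_0^{\otimes2}$ on infinite trees, or equivalently if $(L^{(d)})_d$ is tight under $\mathbb P_1$.

Every $s\le s_{\rm IT}$ is undetectable. Indeed, the bicolored component of the root is then almost surely finite. Condition on it and on the numbers of blue and red children of its vertices. Then $T$ and $T'$ are independent, and each is a Galton–Watson tree conditioned on an event of positive probability. Hence $\mathbb P_1$ is a countable mixture of absolutely continuous laws.

**Proposition 1.** *Fix $W,\lambda,s$ and let $n\to\infty$.*

*(a) If $s\le s_{\rm IT}$, the overlap of every estimator tends to $0$ in probability.*

*(b) If $s>s_{\rm IT}$, some estimator achieves partial recovery.*

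*(c) If $(\lambda,s)$ is detectable, partial recovery is achieved by a local estimator of depth $O(\ln\ln n)$, computable in time $n^2(\ln n)^{O(1)}$.*

*(d) If $(\lambda,s)$ is undetectable, there is $c'>0$ such that the overlap of every local estimator of depth at most $c'\ln n$ tends to $0$ in probability.*

The proof adapts known arguments to this ensemble and is given in the Appendix. Accordingly, by the *hard phase* we mean the set of undetectable $(\lambda,s)$ with $s>s_{\rm IT}$.

### 3.2 The threshold

We do not assume monotonicity in $s$. Every bound on $s_{\rm c}(\lambda)$ below applies both to the infimum of the detectable $s$ (taken to be $1$ if there are none) and to the supremum of the undetectable $s$.

Define the tail index
$$a=\sup\{b\ge0:\ \mathbb E\exp(W^b)<\infty\}\in[0,\infty].$$
For an integer $z\ge1$, let *bin $z$* be the set of weights $w\ge1$ with $\lceil\sqrt w\rceil=z$, and let $p_z$ be its $\nu$-measure. Sums over $z$ run over the bins with $p_z>0$, all of which satisfy $z^2\ge\lambda$. Put
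$$Z_\delta=\sum_zp_z^\delta,\qquad s_\delta=\big(\lambda^\delta Z_\delta\big)^{-1/(2-\delta)}.$$

**Theorem 2.** *Let $W\ge1$ with $\mathbb EW^2<\infty$.*

*(i) If $a=0$, then for every $\lambda\ge1$, the pair $(\lambda,s)$ is detectable if and only if $s>s_{\rm IT}$.*

*(ii) If $a>0$, then as $\lambda\to\infty$,*
$$s_{\rm c}(\lambda)=\lambda^{o(1)}\sup_{0<\delta\le\min(a,1)}s_\delta\ \ge\ \lambda^{-1/4-o(1)}.$$

*In particular, the hard phase is non-empty if and only if $W$ has a stretched-exponential moment.*

The decay exponent of $s_{\rm c}$ thus never lies strictly between $1/4$ and $1$. Adding an arbitrarily small power-law component to $W$ makes it equal to $1$.

**Corollary 3.** *As $\lambda\to\infty$:*

*(a) If $W$ takes exactly $k$ values, then eventually $c/\sqrt k\le s_{\rm c}\le C/\sqrt k$.*

*(b) If $a>0$ and the law of $W$ has a non-zero absolutely continuous part, then $s_{\rm c}=\lambda^{-1/4+o(1)}$.*

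*(c) If $\mathbb P(W>x)=\exp(1-x^a)$ for $x\ge1$, with $0<a<\infty$, then $s_{\rm c}=\Theta\big(\lambda^{-1/4}(\ln\lambda)^{-1/(4a)}\big)$.*

*(d) Let $0<a\le1/3$. List the dyadic rationals of $(1,2)$ by increasing denominator. Let $W$ give mass proportional to $k^{-3}$ to the $k$-th of them, and to $\exp(-j^a)$ to each integer $j\ge2$. Then $s_{\rm c}=\lambda^{-(1-a)/(4-2a)+o(1)}$.*

Example (d) shows that the value of $a$ can affect the exponent. Both results follow from a two-sided criterion valid at every $\lambda$.

A light bin can be hidden by the degree fluctuations of a heavy neighbor. We therefore set
$$\tilde p_z=\max_{z'}p_{z'}e^{-|z-z'|},\qquad\mathcal D=\{z:\ p_z=\tilde p_z\}.$$
By the triangle inequality, any $z'$ attaining this maximum belongs to $\mathcal D$. Consequently
$$p_z\le\max_{z'\in\mathcal D}p_{z'}e^{-|z-z'|},\qquad Z_\delta\le\frac3\delta\sum_{z\in\mathcal D}p_z^\delta\quad(0<\delta\le1).\tag{4}$$

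**Theorem 4.** *There are absolute constants $c,C$ with the following properties.*

*(i) The pair $(\lambda,s)$ is undetectable if, for some $\delta\in[0,1)$,*
$$s^{2-\delta}\lambda^\delta S_\delta\le c,\qquad\text{where}\quad S_\delta=\sum_zp_z^\delta\exp\big((z^2/\lambda)^\delta\big).$$

*(ii) If $s>s_{\rm IT}$ and $(\lambda,s)$ is undetectable, there is $\gamma\in[0,1)$ with $\gamma\le a$ and*
$$s^{2-\gamma}\lambda^\gamma\sum_{z\in\mathcal D}p_z^\gamma\le C.$$

## 4. The likelihood ratio across one generation

In this section $w\ge1$ and $d$ are fixed, and integrals over trees are with respect to $\mu$. We write $K=K_1+K_2$, where $K_1=K\,\mathbb I(K\le1)$.

### 4.1 A fractional moment bound

The case $\delta=\tau=0$ of the next lemma corresponds to the second moment computation of [7].

**Lemma 5.** *Let $s\le1/4$, $0\le\delta<1$, $|\tau|\le\ln4$ and $V=\iint K^{2-\delta}$. Then*
$$\mathbb E_w\big[e^{\tau(l'-w)}L_w^{1-\delta}\big]\le\exp(Cw\tau^2+CV).$$

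*Proof.* Put $u=1-s$ and $\zeta=e^\tau$, so that $s^2\zeta\le1/4$. Sort the matchings in (2) by their set of pairs with $K>1$. This gives
$$L_w=\sum_{\mathfrak m}\Gamma_{\mathfrak m}\prod_{\mathfrak m}K_2,$$
where $\Gamma_{\mathfrak m}$ is $e^{sw}\Psi(K_1,u)$ evaluated on the points not covered by $\mathfrak m$. Use the subadditivity of $t\mapsto t^{1-\delta}$, and then $\Gamma^{1-\delta}\le\delta+(1-\delta)\Gamma$. With $J'=K_2^{1-\delta}$ and $J''=K_1+J'$ we obtain
$$L_w^{1-\delta}\le\delta\,\Psi(J',1)+(1-\delta)\,e^{sw}\Psi(J'',u).\tag{5}$$

For any $J$ and $v$, formula (2) gives
$$\mathbb E_w\big[\zeta^{l'}\Psi(J,v)\big]=e^{(s-2)w}\sum_{l,l'}\frac{\zeta^{l'}}{l!\,l'!}\int\Psi(K,u)\,\Psi(J,v)\,d\mu^{\otimes(l+l')}.$$
The integrand is a sum over pairs of matchings, one made of $K$-edges and one of $J$-edges. Its weight factorizes over the connected components of their union. These components are isolated points, single $K$-edges, and alternating paths or cycles with $j\ge1$ edges of type $J$.

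Let $\mathsf P_j$ be the integral of the product of kernels along the path $JKJ\cdots KJ$ with $j$ edges of type $J$. Let $\mathsf C_j$ be the corresponding integral along the cycle closed by one more $K$-edge. Each end of the path either stops, with weight $u$, or continues by one last $K$-edge. By (1), the continuation has weight $sv$ at one end and $s\zeta v$ at the other. Paths have no symmetries preserving the types of points and edges, and cycles have $j$. The exponential formula therefore gives
$$\begin{aligned}\ln\mathbb E_w\big[\zeta^{l'}\Psi(J,v)\big]={}&w\big[s-2+uv(1+\zeta)+s\zeta v^2\big]\\&+(u+sv)(u+s\zeta v)\sum_{j\ge1}\zeta^j\mathsf P_j+\sum_{j\ge1}\frac{\zeta^j}j\mathsf C_j.\end{aligned}\tag{6}$$

Both $J'$ and $J''$ are at most $\min(K,K^{1-\delta})$. Hence $\mathsf C_1\le V$ for either kernel. In a longer cycle, pick a $J$-edge $e$ and a $K$-edge $f$, and use
$$J(e)K(f)\le K(e)^{2-\delta}+K(f)^{2-\delta}.$$
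Bound the other edges by $K$. In each of the two terms the cycle has become a path, which can be integrated from its ends using (1). Thus $\mathsf C_j\le2s^{2j-2}V$, and the last sum in (6) is at most $CV$.

For $(J,v)=(J',1)$, the bracket in (6) equals $\zeta-1$. Since $J'\le K^{2-\delta}$, we have $\mathsf P_j\le s^{2j-2}V$. So (6) is at most $w(\zeta-1)+CV$.

For $(J,v)=(J'',u)$, we use $\mathsf P_j\le s^{2j-1}w$. Including the factor $e^{sw}$ from (5), the terms other than the cycles contribute at most $w$ times
$$2s-2+u^2\Big[1+\zeta+s\zeta+\frac{(1+s)(1+s\zeta)s\zeta}{1-s^2\zeta}\Big]=\zeta-1+\frac{s^2(\zeta-1)^2}{1-s^2\zeta}.$$
It remains to multiply by $e^{-\tau w}$ and note that $\zeta-1-\tau$ and $(\zeta-1)^2$ are at most $C\tau^2$. ∎

### 4.2 Lower bounds

For $t>0$ let
$$\beta(t)=\iint K\,\mathbb I(K>t),\qquad H(t)=\iint K\min(K,t)=\int_0^t\beta(v)\,dv,\qquad H=H(1).$$

**Lemma 6.** *For all $s\in(0,1)$, we have $\mathbb P_w(L_w\ge ce^{cH})\ge c$.*

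*Proof.* Condition on $T'$. Then $T$ consists of a Poisson process of intensity $(1-s)\mu$ and, independently for each $j$, at most one further point, of intensity $K(\cdot,y_j)\mu$. Put
$$h(x)=1-s+\sum_jK(x,y_j),\qquad\Theta=\int(\sqrt h-1)^2,\qquad F=\prod_i\sqrt{h(x_i)}.$$
Under $\mathbb Q_w$ the mean of $F$ is $\exp\int(\sqrt h-1)$. Applying $1+t\le e^t$ to each further point gives $\mathbb E_w[1/F\mid T']\le\exp\int(\sqrt h-h)$. By Cauchy–Schwarz,
$$\mathbb E_w[L_w^{-1/2}\mid T']^2\le\mathbb E_w[F/L_w\mid T']\;\mathbb E_w[1/F\mid T']\le e^{-\Theta}.$$
Hence $L_w\ge e^\Theta/4$ with conditional probability at least $1/2$. This proves the lemma when $H\le1$. When $H>1$, by the Paley–Zygmund inequality it suffices to show
$$\mathbb E\Theta\ge cH,\qquad\mathbb E\Theta^2\le C(H+H^2).$$

Since $\mathbb Eh(x)=1$, we have $\mathbb E\Theta=2\int(1-\mathbb E\sqrt h)$. The Laplace representation of the square root gives
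$$1-\mathbb E\sqrt{h(x)}=\frac1{2\sqrt\pi}\int_0^\infty e^{-\xi}\Big[\exp\Big(\int\big(e^{-\xi K(x,y)}-1+\xi K(x,y)\big)\mu(dy)\Big)-1\Big]\frac{d\xi}{\xi^{3/2}}.$$
The integrand is non-negative. Keep only $\xi\in[1,2]$, where $e^{-\xi K}-1+\xi K\ge\frac13\min(K^2,K)$. This proves the first bound.

For the second, write $h-1=h_1+h_2$, where $h_k$ is the centered version of $\sum_jK_k(\cdot,y_j)$. Then
$$(\sqrt h-1)^2\le\min\big((h-1)^2,|h-1|\big)\le4h_1^2+2|h_2|.$$
The function $h_1$ is a centered Poisson sum of the vectors $k_y=K_1(\cdot,y)\in L^2(\mu)$. They satisfy $\|k_y\|^2\le1$ and $\int\|k_y\|^2\le H$. Therefore
$$\mathbb E\|h_1\|^4=\int\|k_y\|^4+\Big(\int\|k_y\|^2\Big)^2+2\iint\langle k_y,k_{y'}\rangle^2\le H+3H^2.$$
Finally $\int|h_2|\le H+\sum_j\int K_2(x,y_j)\,\mu(dx)$. This last Poisson sum has terms at most $1$ and mean at most $H$, so its second moment is at most $H+H^2$. ∎

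To compare nearby weights we need to restrict to typical degrees. Let $N$ be the total number of common pairs, blue points and red points. Let $\Omega_r$ be the event that
$$|l-w|,\quad|l'-w|,\quad|N-(2-s)w|\quad\text{are all at most }r\sqrt w.$$
Define
$$\bar L_r(T,T')=\frac{\mathbb P_w(\Omega_r\text{ holds and the observed pair is }(T,T'))}{\mathbb Q_w(T)\,\mathbb Q_w(T')}.$$
This is the sum (2) restricted to the matchings for which $l$, $l'$ and $N=l+l'-|\mathfrak m|$ satisfy these constraints.

**Lemma 7.** *There is an absolute constant $r$ such that $\Omega=\Omega_r$ and $\bar L=\bar L_r$ satisfy, for all $t>0$,*
$$\mathbb P_w(\Omega,\ \bar L\ge ce^{cH})\ge c,\qquad\mathbb E_w[\min(\bar L,t);\Omega]\ge c\min(t,H(t)).$$

*Proof.* Chebyshev's inequality gives $\mathbb P_w(\Omega_{r-1}^c)\le4/(r-1)^2$. The definition of $\bar L_{r-1}$ gives $\mathbb P_w(\Omega_{r-1},\ \bar L_{r-1}<\varepsilon L_w)\le\varepsilon$. By Lemma 6, for suitable absolute $r$ and $c$, the event
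$$\mathcal A=\Omega_{r-1}\cap\{\bar L_{r-1}\ge ce^{cH}\}$$
has probability at least $c$. This proves the first claim.

Add a common pair $e$ to a configuration in $\mathcal A$. The new configuration lies in $\Omega$. Keeping only the matchings that contain $e$ shows that it satisfies $\bar L\ge c\kappa K(e)$, where $\kappa=1+H$.

Let $X$ count the common pairs $e$ with $K(e)>v$ whose removal leaves a configuration in $\mathcal A$. The Mecke formula gives $\mathbb EX=\beta(v)\mathbb P_w(\mathcal A)$. Moreover $\mathbb EX^2\le\beta(v)+\beta(v)^2$, because $X$ is bounded by a Poisson variable of mean $\beta(v)$. Thus $\mathbb P_w(X>0)\ge c\min(1,\beta(v))$.

Set $f(v)=1$ for $v\le1$ and $f(v)=\min(1,\beta(v))$ for $v>1$. We have shown that $\mathbb P_w(\Omega,\ \bar L\ge c\kappa v)\ge cf(v)$ for all $v>0$. It follows that
$$\mathbb E_w[\min(\bar L,t);\Omega]\ge cI,\qquad I=\int_0^tf(v/\kappa)\,dv.$$
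Let $v_0=\sup\{v:f(v)=1\}\ge1$. Since $f$ is non-increasing,
$$I\ge\min(t,\kappa v_0)\qquad\text{and}\qquad I\ge\big(H(t)-H(v_0)\big)_+.$$
By concavity, $H(v_0)\le v_0H\le\kappa v_0$. Adding the two bounds gives $2I\ge\min(t,H(t))$. ∎

## 5. The tree problem

### 5.1 Amplifying a test

We first show that above $s_{\rm IT}$ an undetectable pair has a likelihood ratio with a polynomially small tail. Propagating a test along the common tree is an idea from [6, 7].

Let $s>s_{\rm IT}$. Choose $\Delta$ so large that $m=\mathbb E_1[l_{\rm bi}\,\mathbb I(l,l'\le\Delta)]>1$, where $l_{\rm bi}$ is the number of common children of the root. Call a vertex *reachable* if all its strict ancestors have at most $\Delta$ children.

Let $R$ be an event of finite depth. Define $R^{[\ell]}$ as the event that there are distinct reachable vertices $u_1,u_2$ at depth $\ell$ in $T$, and distinct reachable vertices $u_1',u_2'$ at depth $\ell$ in $T'$, such that the pair of subtrees at $(u_k,u_k')$ belongs to $R$ for $k=1,2$.

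**Lemma 8.** *There is $p_*>0$ such that, for all $R$ and $\ell$,*
$$\mathbb P_0^{\otimes2}(R^{[\ell]})\le\Delta^{4\ell}\,\mathbb P_0^{\otimes2}(R)^2,\qquad\text{and}\qquad\mathbb P_1(R^{[\ell]})\ge p_*\ \text{ if }\ m^\ell\,\mathbb P_1(R)\ge4.$$
*If $(\lambda,s)$ is undetectable, there are $C'$ and $\eta\in(0,1)$ such that*
$$\mathbb P_1(L^{(d)}\ge x)\le C'x^{-\eta}\qquad\text{for all }d\text{ and }x>0.\tag{7}$$

*Proof.* The first inequality is a union bound over at most $\Delta^{4\ell}$ quadruples, whose subtrees are independent.

Under $\mathbb P_1$, the common vertices reachable in both trees form a Galton–Watson process with bounded offspring and mean $m$. Its $\ell$-th generation has second moment at most $C'm^{2\ell}$. By Paley–Zygmund, it has size at least $m^\ell/2$ with probability at least some $2p_*$. The pairs of subtrees below it are independent with law $\mathbb P_1$. A binomial variable of mean at least $2$ is at least $2$ with probability at least $1/2$, which proves the second inequality.

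Fix $\ell_*$ with $m^{\ell_*}p_*\ge4$, and put $\varepsilon_*=\Delta^{-4\ell_*}/e$. Suppose that $\mathbb P_1(R_0)\ge p_*$ and $\mathbb P_0^{\otimes2}(R_0)\le\varepsilon_*$. By induction, the events $R_{h+1}=R_h^{[\ell_*]}$ satisfy
$$\mathbb P_1(R_h)\ge p_*,\qquad\mathbb P_0^{\otimes2}(R_h)\le\Delta^{-4\ell_*}\exp(-2^h).\tag{8}$$
In the undetectable case, therefore, no such $R_0$ exists.

Now take $R=\{L^{(d)}\ge x\}$, with $p=\mathbb P_1(R)>0$, and $\ell=\lceil\log_m(4/p)\rceil$. Since $\mathbb P_0^{\otimes2}(R)\le1/x$ and $R^{[\ell]}$ cannot serve as $R_0$, we must have $\Delta^{4\ell}x^{-2}>\varepsilon_*$. This is (7) with $\eta=\ln m/(2\ln\Delta)$. ∎

**Remark.** Since $m$ is continuous in $s$, these constants are locally uniform. Hence $\sup_d\mathbb E_1\ln L^{(d)}$ stays bounded as $s$ approaches a point of $(s_{\rm IT},1)$ through undetectable values. For $W=1$, this answers a question in [1, Section 5] whenever the transition lies strictly above $1/\lambda$: the limiting Kullback–Leibler divergence jumps from a finite value to infinity.

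### 5.2 Proof of Theorem 4(i)

Two weights $w,w'$ in bin $z$ satisfy
$$|\ln(w/w')|\le\tau_z:=\min(\ln4,\,4/z),\qquad w\tau_z^2\le16.\tag{9}$$
With $\tau=\ln(w/w')$ we have $\mathrm{Po}(w;l)/\mathrm{Po}(w';l)=\exp\big(\tau(l-w)+w(e^{-\tau}-1+\tau)\big)$. Restricting the denominator of $\rho_w$ to bin $z$ therefore gives
$$\rho_w(l)\le Cp_z^{-1}e^{\tau_z|l-w|}.$$

Let $M_d=\mathbb E_1[(L^{(d)})^{1-\delta}]$, which is also the mean of $(L^{(d)})^{2-\delta}$ under $\mathbb P_0^{\otimes2}$. In (3), the measure $\rho_w(l)\,\nu(dw)$ has total mass one. Applying Jensen's inequality to it and then averaging over $\mathbb P_0^{\otimes2}$ gives
$$M_{d+1}\le\int\nu(dw)\,\mathbb E_w\big[\rho_w(l')^{1-\delta}L_w^{1-\delta}\big].$$
Since $S_\delta\ge1$, the hypothesis implies $s\le1/4$ when $c$ is small. Apply Lemma 5 with $\tau=\pm\tau_z$ and $V=w^\delta s^{2-\delta}M_d$. For an absolute constant $C_0\ge1$ we obtain
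$$M_{d+1}\le C_0\sum_zp_z^\delta\exp\big(C_0z^{2\delta}s^{2-\delta}M_d\big).$$
Take $c\le C_0^{-2}$. If $M_d\le C_0S_\delta$, the exponent is at most $(z^2/\lambda)^\delta$, and so $M_{d+1}\le C_0S_\delta$. As $M_0=1$, the sequence $(M_d)$ is bounded. Hence $(L^{(d)})$ is tight under $\mathbb P_1$. ∎

### 5.3 Proof of Theorem 4(ii)

Let $\Phi_d(x)=\mathbb E_1\min(L^{(d)},x)$ and $\Phi=\liminf_d\Phi_d$. The function $\Phi$ is non-decreasing and concave. It satisfies $\Phi(1)\ge1/4$, because $\mathbb P_1(L^{(d)}\le1/2)\le1/2$. By (7), $\Phi(x)\le C'x^{1-\eta}$. We prove the theorem with
$$\gamma=\liminf_{x\to\infty}\frac{\ln\Phi(x)}{\ln x}\in[0,1).$$
Note that the function $H$ of Section 4 is $H(t)=s^2\Phi_d(tw/s)$.

**Step 1: removing the conditioning on the weight.** Fix a bin $z$, set $w=z^2$, and let $\Omega$ and $\bar L$ be as in Lemma 7. For $w'$ in this bin and $\tau=\ln(w'/w)$, the density of the three Poisson processes under $\mathbb P_{w'}$ with respect to $\mathbb P_w$ is
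$$\exp\big(\tau(N-(2-s)w)-(2-s)w(e^\tau-1-\tau)\big).$$
By (9) this is at least $c$ on $\Omega$. So the part of $\mathbb P_1$ on which the root weight lies in bin $z$ dominates $cp_z\,\mathbb P_w(\,\cdot\cap\Omega)$.

Stirling's formula gives, for all $w'$ and $l$,
$$\mathrm{Po}(w';l)\le(1+l)^{-1/2}\exp\big(-(\sqrt l-\sqrt{w'})^2\big).$$
When $|l-w|\le r\sqrt w$ it also gives $\mathrm{Po}(w;l)\ge c(1+l)^{-1/2}$, and in that case $|\sqrt l-z|\le r$. For such $l$,
$$1/\rho_w(l)\le C\sum_{z'}p_{z'}e^{-2|z-z'|}\le C\tilde p_z.$$
Combining the two estimates, $L^{(d+1)}\ge c\,p_z\,\tilde p_z^{-2}\,\bar L$ pointwise. Thus for every non-decreasing $f\ge0$,
$$\mathbb E_1f(L^{(d+1)})\ge c\sum_zp_z\,\mathbb E_{w=z^2}\big[f(c\,p_z\,\tilde p_z^{-2}\,\bar L);\Omega\big].\tag{10}$$

**Step 2: large weights force $\gamma\le a$.** Keep one term in (10), and use $\tilde p_z\le1$ and the first part of Lemma 7. With $H=s^2\Phi_d(z^2/s)$ this gives
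$$\mathbb P_1\big(L^{(d+1)}\ge cp_ze^{cH}\big)\ge cp_z.$$
Comparing with (7) and letting $d\to\infty$, we find
$$\Phi(z^2/s)\le C'\big(1+\ln(1/p_z)\big).$$
Let $b>a$. Then $p_z\ge\exp(-2z^{2b})$ for infinitely many $z$, since otherwise $\mathbb E\exp(W^b)$ would be finite. Along these bins, $\Phi(z^2/s)\le C'z^{2b}$. Hence $\gamma\le b$, and so $\gamma\le a$.

**Step 3: a renewal inequality.** Apply (10) to $f=\min(\cdot,x)$, keeping only the bins in a finite set $\mathcal D'\subset\mathcal D$. The second part of Lemma 7 and $z^2\ge\lambda$ give
$$\Phi_{d+1}(x)\ge c\sum_{z\in\mathcal D'}\min\big(xp_z,\ s^2\Phi_d(x\theta_z)\big),\qquad\theta_z=\lambda p_z/s.$$
Let $d\to\infty$. Since $\Phi(x)=o(x)$, for all sufficiently large $x$ we get
$$\Phi(x)\ge cs^2\sum_{z\in\mathcal D'}\Phi(x\theta_z).\tag{11}$$

**Step 4: choosing $x$.** Let $g(u)=\ln\Phi(e^u)-\gamma u$ for $u\ge0$, and fix $\varepsilon>0$. The function $g$ is continuous and satisfies $g(u)\ge-C'-\varepsilon u$. There are also arbitrarily large $u_1$ with $g(u_1)\le\varepsilon u_1$.

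For such a $u_1$, let $u_0$ minimize $g(u)+3\varepsilon|u-u_1|$. The minimum is at most $\varepsilon u_1$, which forces $u_0\ge u_1/2-C'/(4\varepsilon)$. So $u_0$ can be made arbitrarily large. Minimality and the triangle inequality give $g(u)\ge g(u_0)-3\varepsilon|u-u_0|$ for all $u\ge0$.

Taking $x=e^{u_0}$ in (11) now yields
$$1\ge cs^2\sum_{z\in\mathcal D'}\theta_z^\gamma\,e^{-3\varepsilon|\ln\theta_z|}.$$
Let $\varepsilon\to0$, and then let $\mathcal D'$ increase to $\mathcal D$. ∎

### 5.4 Proof of Theorem 2

(i) We have seen that every $s\le s_{\rm IT}$ is undetectable. Suppose that $a=0$ and that some $s>s_{\rm IT}$ is undetectable. Theorem 4(ii) then holds with $\gamma=0$, so $\mathcal D$ is finite. By (4), $p_z\le C'e^{-z}$. This implies $a\ge1/2$, a contradiction.

(ii) Let $\bar a=\min(a,1)$. Fix $0<\varepsilon\le\bar a/4$, and put $I=[\varepsilon,\bar a-\varepsilon]$, $b=\bar a-\varepsilon/2$ and $x_z=z^2/\lambda$. Since $b<a$, and $W\ge x_z/4$ in bin $z$, Markov's inequality gives $p_z\le C'\exp(-(x_z/4)^b)$.

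For $\delta\in I$, the term of $S_\delta$ indexed by $z$ is therefore at most $C'\exp(-c'x_z^b)$. For a large constant $A$, the bins with $x_z^b>A\ln\lambda$ contribute $o(1)$ in total. There are at most $\lambda^{1/2+o(1)}$ other bins, and for them $\exp(x_z^\delta)=\lambda^{o(1)}$. So, uniformly on $I$,
$$1\le Z_\delta\le S_\delta\le\lambda^{o(1)}Z_\delta\le\lambda^{1/2+o(1)}.\tag{12}$$
Theorem 4(i) now gives $s_{\rm c}\ge\lambda^{-o(1)}\sup_Is_\delta$. Also $s_\varepsilon\ge\lambda^{-1/4-C\varepsilon}$ for large $\lambda$.

The values of $\delta$ outside $I$ change the supremum very little.

- For $\delta<\varepsilon$, we have $s_\delta\le Z_\varepsilon^{-1/2}\le\lambda^{C\varepsilon}s_\varepsilon$.
- For $\bar a-\varepsilon<\delta\le\bar a$, we use that $\ln Z_\delta$ is convex and non-negative, and is at most $\ln\lambda$ at $\delta=\bar a/2$. Its slope beyond $\bar a-\varepsilon$ is thus at least $-(4/\bar a)\ln\lambda$. Hence $s_\delta\le\lambda^{4\varepsilon/\bar a}s_{\bar a-\varepsilon}$.

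As $\varepsilon$ is arbitrary, both lower bounds follow.

For the upper bound, note that $s_{\rm IT}=\Theta(1/\lambda)$ is negligible. Let $s>s_{\rm IT}$ be undetectable. Take $\gamma$ from Theorem 4(ii) and set $\delta=\max(\gamma,\varepsilon)\le\bar a$. By (4) and $\lambda/s\le\lambda\Lambda$,
$$(s/s_\delta)^{2-\delta}=s^2(\lambda/s)^\delta Z_\delta\le(\lambda\Lambda)^\varepsilon\,\frac3\varepsilon\,s^2(\lambda/s)^\gamma\sum_{z\in\mathcal D}p_z^\gamma\le C'\lambda^{2\varepsilon}.$$
Thus $s\le C'\lambda^{2\varepsilon}s_\delta$. ∎

### 5.5 Proof of Corollary 3

We use the following consequence of Theorem 4(ii). If $\mathcal D$ contains $k$ bins with $\lambda p_z\ge1$, then
$$s_{\rm c}\le\max\big(s_{\rm IT},\,C/\sqrt k\big).\tag{13}$$

(a) For large $\lambda$ the $k$ occupied bins are far apart, so all belong to $\mathcal D$ and (13) applies. The lower bound is Theorem 4(i) with $\delta=0$.

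(b) The density is bounded below on a bounded set of positive measure. Hence at least $c'\sqrt\lambda$ bins have $p_z\ge c'/\sqrt\lambda$. This gives $s_\delta\le C'\lambda^{-1/4}$ for every $\delta$, and Theorem 2(ii) concludes.

(c) Let $k=\sqrt\lambda\,(\ln\lambda)^{1/(2a)}$. For $\delta=1/\ln\lambda$, comparison with an integral gives
$$S_\delta\le C'\sum_z\exp(-c'\delta x_z^a+x_z^\delta)\le C'k.$$
Since $\lambda^\delta$ and $k^\delta$ are bounded, Theorem 4(i) gives $s_{\rm c}\ge c'/\sqrt k$.

Conversely, consider the $\Theta(k)$ bins with $2\le x_z\le(\frac14\ln\lambda)^{1/a}$. They satisfy $\lambda p_z\ge1$. They also satisfy $p_{z'}/p_z=1+o(1)$ whenever $|z'-z|\le\ln\lambda$, and so they belong to $\mathcal D$. Now apply (13).

(d) The tail index is $a$. The interval $(1,2)$ corresponds to $\Theta(\sqrt\lambda)$ bins. Apart from the two end bins, each receives mass $\Theta(\lambda^{-3/2})$ from the atoms of rank larger than $\sqrt\lambda$. Hence $Z_\delta\ge c'\lambda^{(1-3\delta)/2}$ for $\delta\le a$. Adding the remaining atoms gives $Z_a\le\lambda^{(1-3a)/2+o(1)}$. The resulting exponent $(1-\delta)/(4-2\delta)$ is smallest at $\delta=a$. ∎

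## 6. Conclusions

In the mixed Poisson family, the existence of a hard phase for local alignment is decided by one moment condition. When a hard phase exists, its extent at large degree is given by Theorem 2(ii). Otter's threshold belongs to the special case of a single weight, for which [7] gives the exact constant and our bounds give only the order of magnitude.

The proof shows why the boundary lies at stretched-exponential tails. Once there are enough distinguishable weights, the truncated mean $\Phi(x)$ of the likelihood ratio must grow at least like a positive power $x^\gamma$. A vertex of weight $w$ then collects at least about $w^\gamma$ units of log-likelihood from its children. Such vertices make the test succeed unless they are roughly as rare as $\exp(-w^\gamma)$.

Our negative results concern local estimators. Whether other polynomial-time algorithms can enter the hard phase remains open, as it does for Erdős–Rényi graphs. It would also be interesting to treat the full ensemble of [1], where the colors of the edges can be partly inferred from a single graph.

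## Appendix. Proof of Proposition 1

We identify $\mathbf B$ with $\mathbf C$ in the analysis, except in part (a). Two preliminary facts will be used.

*Local coupling.* Truncate the degrees at $n^{1/10}$ and use the finite second moment. This shows that the empirical law of the types, and its three size-biased versions, are w.h.p. within $n^{-1/20}$ of their limits in total variation. For small $c'$, the colored branching process has w.h.p. at most $n^{1/100}$ vertices up to depth $c'\ln n+1$. Pairing half-edges one at a time therefore couples, w.h.p., the depth-$c'\ln n$ neighborhoods of any fixed number of uniform vertices with independent branching processes. Their roots have the unbiased weight $\lambda W$.

*A subgraph of bounded degree.* Given $\Delta$, call a half-edge *light* if it belongs to $\mathbf A$ and its vertex has $\mathbf A$-degree at most $\Delta$, or if the same holds for $\mathbf C$. Let $\mathbf G_\Delta$ consist of the edges whose two half-edges are light. Its degrees are at most $2\Delta$. Each color has $\Theta(n)$ half-edges w.h.p. Given such types, any $f$ prescribed pairs of vertices are all adjacent in $\mathbf G_\Delta$ with probability at most $(C'/n)^f$.

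### A.1 Part (a)

We use the symmetry argument of [3]. Let $\sigma$ be a uniform type-preserving automorphism of the bicolored graph. Apply $\sigma^{-1}$ to the red edges and replace $\pi_\star$ by $\pi_\star\circ\sigma$. This preserves the joint law and leaves $(\mathbf A,\mathbf B)$ unchanged. So the expected number of correct matches is at most the expected number of orbits of the automorphism group.

If $s\le s_{\rm IT}$, then for each $\varepsilon>0$, w.h.p. all but $\varepsilon n$ vertices lie in bicolored components belonging to a fixed finite list of typed trees. These vertices form a bounded number of orbits. ∎

### A.2 Part (b)

We use a dense common subgraph and an orbit count, in the spirit of [4, 18]. Let $g$ be the generating function of $l_{\rm bi}$. Since $s>s_{\rm IT}$, there is $\xi\in(0,1)$ with $g'(\xi)=g'(1)\xi$. By [19, Theorem 2.3], the largest bicolored component has w.h.p. $(1-g(\xi))n+o(n)$ vertices and $g'(1)(1-\xi^2)n/2+o(n)$ edges. The difference is $3\varepsilon n+o(n)$, where
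$$3\varepsilon=\int_\xi^1\big(g'(1)x-g'(x)\big)dx>0.$$

Delete loops, repeated edges, and vertices whose degree in $\mathbf A$ or $\mathbf C$ exceeds a large constant $\Delta$. Then take the 2-core. We obtain w.h.p. a simple graph $F$ on a vertex set $U$, with minimum degree at least $2$ and $e(F)\ge|U|+\varepsilon n$ edges.

The estimator searches for any graph $F\subset\mathbf A$ with these two properties, together with an injection $\sigma:U\to[n]$ such that $\sigma F\subset\mathbf B$. It requires the $\mathbf A$-degrees on $U$ and the $\mathbf B$-degrees on $\sigma U$ to be at most $\Delta$, and outputs any extension of $\sigma$. We show that w.h.p. every such $\sigma$ has more than $\varepsilon n/\Delta$ fixed points.

There are at most $4^nn^{|U|-r_0}$ choices of $(U,\sigma)$ with given $|U|$ and with $r_0$ cycles. Under $\sigma$, the edges of $F$ split into maximal chains and closed orbits. Call a closed orbit *antipodal* if its edges join opposite vertices of an even cycle of $\sigma$. At most $n$ antipodal orbits are available.

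Suppose there are $r_1$ chains and $r_2$ non-antipodal closed orbits. The graph $F$ is specified by one edge from each of these, the lengths of the chains, and the set of antipodal orbits. Since $\binom{n^2}{k}\le e^nn^k$, there are at most $(C')^nn^{r_1+r_2}$ choices. The graph $F\cup\sigma F$ has $e(F)+r_1$ edges and must lie in $\mathbf G_\Delta$. The expected number of solutions with these parameters is thus at most
$$(C')^n\,n^{|U|-r_0+r_2-e(F)}.$$

Put $\phi(v)=1-1/j$ if $v$ lies on a cycle of $\sigma$ of length $j$, and $\phi(v)=1$ if it lies on no cycle. Then $|U|-r_0=\sum_v\phi(v)$. A non-antipodal closed orbit is at least as long as the cycle of either endpoint of its edges. Hence
$$e(F)-r_2\ge\sum_{uv\in F}\frac{\phi(u)+\phi(v)}2.$$
The exponent of $n$ is therefore at most $-\sum_v\phi(v)\big(\deg_F(v)/2-1\big)$. Every non-fixed vertex has $\phi\ge1/2$. If there are at most $\varepsilon n/\Delta$ fixed points, the exponent is at most $-\varepsilon n/4$. Summing over the polynomially many parameter values completes the proof. ∎

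### A.3 Part (c)

Detectability implies $s>s_{\rm IT}$. It also provides finite sets $R$ of pairs of finite trees, with $\mathbb P_1(R)$ bounded below and $\mathbb P_0^{\otimes2}(R)$ arbitrarily small. By Lemma 8 we can fix one such $R$ and an $\ell$ for which $R_0=R^{[\ell]}$ starts the iteration (8).

Take $h=\lceil\log_2(3\ln n)\rceil$. The event $R_h$ has depth $d=O(\ln\ln n)$, and
$$\mathbb P_1(R_h)\ge p_*,\qquad\mathbb P_0^{\otimes2}(R_h)\le n^{-3}.$$
Choose a constant $\Delta'$ exceeding $\Delta$ and every number of children occurring in $R$. Membership in $R_h$ can be decided by exploring only vertices of degree at most $\Delta'$, and recording the others merely as large. By dynamic programming this takes time $(\ln n)^{O(1)}$.

We use the three-branch rule of [5, 6]. Explore in this way the branches of every vertex of degree three in each graph. Discard the vertex if its explored vertices span a cycle. Give a remaining pair $(i,i')$ the score $1$ if its branches can be paired into three pairs that all belong to $R_h$. All other pairs get the score $0$.

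By the local coupling for one and two roots, w.h.p. at least $(q(0,0,3)p_*^3-o(1))n$ correct pairs have score $1$.

Call $i$ *good* if its ball of radius $4d+10$ in $\mathbf G_{\Delta'}$ is a tree. All but $o(n)$ vertices are good w.h.p. Suppose that $i$ is good and that $(i,i')$ has score $1$ with $i'\ne i$. We claim that in one of the three pairs, the two branches share no explored vertex and no edge.

Any overlap gives a path in $\mathbf G_{\Delta'}$ of length at most $2d+3$ from $i$ to $i'$ through the two branches. Since $i$ is good, such a path is unique. It enters only one branch of $i$ and one branch of $i'$, and at least one of the three pairs avoids both. This proves the claim.

Each step of an exploration records one of finitely many classes of half-edges. By Chebyshev's inequality, their frequencies are w.h.p. within a factor $1+O(n^{-1/3})$ of their limits. There are only $(\ln n)^{O(1)}$ steps. So, given such types, two prescribed half-edges lead to disjoint tree explorations forming a pair in $R_h$ with probability at most $(1+o(1))n^{-3}$.

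A union bound over the $O(n^2)$ choices shows that w.h.p. no good vertex has an incorrect partner of score $1$. ∎

### A.4 Part (d)

Changing the law of the root weight to an equivalent one preserves absolute continuity. So the pair of trees at an aligned vertex has a density $L^\circ$ with respect to the product of its marginals.

Break ties by independent uniform marks. If a uniform vertex $i$ is matched correctly, then $\pi_\star(i)$ must beat $k-1$ further uniform vertices of $\mathbf B$. Apply the local coupling to these $k$ vertices. If the tree at $i$ were independent of the tree at $\pi_\star(i)$, this event would have probability $1/k$ by symmetry. The expected overlap is therefore at most
$$x/k+\mathbb P(L^\circ>x)+o(1),$$
where the probability is under the aligned law. Let $n$, then $k$, then $x$ tend to infinity. ∎
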